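# A sharp threshold for volume discounts in sailing speed optimization with containership resource sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Wang (2016) optimize the speeds and ship numbers of liner services that share a fleet, to additive error $\epsilon$, in time polynomial in the input size and $\log(1/\epsilon)$. In their models every ship of a given type costs the same. We determine how far this result extends under volume discounts. Let daily fuel consumption be proportional to speed to the power $b+1$, and let the marginal charter rate at fleet size $M$ be proportional to $M^{-e}$, for fixed rationals $b>1$ and $e\ge0$. The problem remains polynomial if $e<b+1$ and is NP-hard if $e\ge b+1$. For the model with transit time limits, we also find the least number of services that makes it hard. This number is two when $e=b+1$, where one service is polynomial, and one when $e>b+1$. The hardness is weak, since a pseudo-polynomial algorithm exists for every $e$.

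*Keywords:* Containership, Sailing speed, Volume discount, Bi-section search, Polynomial-time algorithm, NP-hardness

## 1. Introduction

A liner company that runs weekly services from one pool of ships must decide how many ships each service receives and how fast they sail. An extra ship lets a service slow down and save fuel, but the ship must be paid for and the cargo arrives later. The *supply chain model* accounts for the delay through inventory costs. The *shipping line model* imposes port-to-port transit time limits instead.

Wang (2016) solved the first model in pseudo-polynomial time. Wang and Wang (2016) solved both in polynomial time, to any prescribed accuracy. We ask how far this step from pseudo-polynomial to polynomial time can be carried when the price of a ship depends on the number chartered.

A pseudo-polynomial algorithm survives any increasing tariff, because one can try every fleet size. The polynomial algorithm relies on convexity, which a volume discount no longer guarantees. Nevertheless, substantial discounts can be handled, and the limit is set by the fuel law.

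Suppose that daily fuel consumption is proportional to speed to the power $b+1$, where $b>1$, and that the marginal charter rate at fleet size $M$ is proportional to $M^{-e}$. Our contributions are as follows.

(1) If $e<b+1$, both models are solvable in polynomial time (Theorem 1). This extends to efficiently computable tariffs whose marginal rate nowhere falls faster than $M^{-e}$. For a single service, $e=b+1$ is also allowed (Theorem 2).

(2) If $e\ge b+1$, both models are NP-hard, even without inventory costs or transit time limits (Theorem 3). Here the number of services is part of the input.

(3) The shipping line model is NP-hard with two services if $e=b+1$, and with one service if $e>b+1$ (Theorem 4).

Table 1 gives the resulting classification. Under the usual cubic fuel law, the threshold is $e=3$.

**Table 1:** Finding an $\epsilon$-optimal solution of the shipping line model, for fixed rationals $b>1$, $e\ge0$ and with $\epsilon$ given in binary

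| | $e<b+1$ | $e=b+1$ | $e>b+1$ |
|---|---|---|---|
| One service | polynomial | polynomial | NP-hard |
| At most two services | polynomial | NP-hard | NP-hard |
| Any number of services | polynomial | NP-hard | NP-hard |

## 2. Literature Review

Ronen (2011) studied the trade-off between speed and fleet size on one service, and Wang and Meng (2012) studied it on a network. The closest works to ours are Wang (2016) and Wang and Wang (2016), whose models we adopt. Later studies add cargo routing (Karsten et al., 2018) or business constraints (Reinhardt et al., 2020). For one route with time windows, fast algorithms are given by Hvattum et al. (2013) and Vidal et al. (2019).

With a linear tariff, sharing the fleet is a separable convex resource allocation problem. Its greedy solution and its complexity are classical (Ibaraki and Katoh, 1988; Hochbaum, 1994). A discount adds one concave term to the objective. One concave square makes linear programming NP-hard (Pardalos and Vavasis, 1991), whereas uncapacitated flow problems with fixed numbers of sources and concave arcs remain polynomial (Tuy et al., 1995). Neither result settles our question, in which the concave term competes with the curvature of the fuel law.

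Our reductions borrow several ideas. Encoding truth assignments by residues modulo primes goes back to Stockmeyer and Meyer (1973). The hardness of making many rounding errors small at once appears in Lagarias (1985) and Eisenbrand and Rothvoß (2010). The block in Section 6.1 is a relative of the networks of Zadeh (1973) and of the Klee–Minty shadows of Gärtner et al. (2013). It interpolates a parabola by repeated folding, as in Yarotsky (2017). Disser and Skutella (2018) used two perturbed networks of this type to encode a partition problem.

To our knowledge, three features of this study are new: (1) a polynomial algorithm for these models under nonconvex tariffs; (2) a matching hardness threshold, equal to the exponent of daily fuel consumption; and (3) the separation between one and two services at that threshold.

## 3. Problem Description

The models decompose by ship type, so we consider one type. Time is measured in weeks, and all data are rational and written in binary.

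**Sets**

- $I_r$: legs of service $r$, for $r=1,\dots,n$.
- $\mathcal J_r$: sets of cyclically consecutive legs of service $r$ that carry a transit time limit.

**Parameters**

- $\alpha>0$: fuel price.
- $L_{ri}>0$: length of leg $i$ of service $r$.
- $a_{ri}>0$, $b_{ri}>1$: fuel consumption per unit distance at speed $v$ is $a_{ri}v^{b_{ri}}$. The exponents are bounded by a constant, and $b:=\min b_{ri}$.
- $h_{ri}\ge0$: inventory cost per unit time.
- $t^{\min}_{ri}>0$: sailing time at maximum speed.
- $\hat t_r\ge0$: total port time of service $r$.
- $d_{rJ}$: transit time limit on $J\in\mathcal J_r$, net of port time.
- $M_v$: number of ships available.
- $\Gamma(M)=\int_1^Mp(x)\,dx$: cost of chartering $M$ ships, up to an irrelevant constant. Here $p\ge0$ is the marginal rate.

**Decision variables**

- $m_r$: integer number of ships on service $r$.
- $t_{ri}$: sailing time on leg $i$ of service $r$.

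The model is

$$
[\mathrm P]\qquad \min\ \Gamma\Big(\sum_r m_r\Big)+\sum_r\sum_{i\in I_r}\Big(\alpha a_{ri}L_{ri}^{1+b_{ri}}t_{ri}^{-b_{ri}}+h_{ri}t_{ri}\Big)
$$

subject to $\sum_r m_r\le M_v$ and, for every $r$,

$$
\sum_{i\in I_r}t_{ri}+\hat t_r=m_r, \tag{1}
$$

$$
t_{ri}\ge t_{ri}^{\min}\quad(i\in I_r),\qquad \sum_{i\in J}t_{ri}\le d_{rJ}\quad(J\in\mathcal J_r). \tag{2}
$$

We call the double sum the *operating cost*. The supply chain model has every $\mathcal J_r$ empty, and the shipping line model has every $h_{ri}=0$. A feasible solution is *$\epsilon$-optimal* if its cost exceeds the optimum by at most $\epsilon$. Polynomial time means polynomial in the input size and $\log(1/\epsilon)$.

**Definition 1.** A tariff has *elasticity at most* $e\ge0$ if $x^ep(x)$ is nondecreasing on $[1,\infty)$. A *power tariff* of elasticity $e$ has $p(x)=c(M_0/x)^e$, where the positive rationals $c$ and $M_0$ are part of the input.

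We assume that $\Gamma$ can be evaluated to any number of bits in polynomial time, as power tariffs can. We also assume that [P] is feasible.

Let $F_r(m)$ be the least operating cost of service $r$ under (1)–(2) with $m_r=m$ real, and let it be $+\infty$ if there is no feasible schedule. This function is convex, being the value of a convex program as a function of a right-hand side. Let $m_r^{\min}$ be the least integer at which it is finite, and put $M_{\min}=\sum_r m_r^{\min}$. For integers $M\ge M_{\min}$, define

$$
\Phi(M)=\min\Big\{\sum_rF_r(m_r): m\in\mathbb Z^n,\ \sum_r m_r\le M\Big\}.
$$

Since $\Gamma$ is nondecreasing, the optimal value of [P] is the minimum of $\Gamma(M)+\Phi(M)$ over $M_{\min}\le M\le M_v$. We use the following published result, with the charter rate set to zero.

**Fact 1** (Wang and Wang, 2016, Algorithm 2 and Remarks 2–3). *In either model, given $M\ge M_{\min}$ and $\delta>0$, one can find a solution with at most $M$ ships and operating cost at most $\Phi(M)+\delta$, in time polynomial in the input size and $\log(1/\delta)$.*

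One use of Fact 1 is a *call*. Making a call for every $M$ gives a pseudo-polynomial algorithm for [P].

## 4. A Polynomial-time Algorithm

### 4.1. The decay of the saving from an extra ship

We first strengthen the convexity of $F_r$ on its decreasing part. Let $\tilde F_r(m)=\min_{m'\le m}F_r(m')$, with $m'$ real. This amounts to replacing "$=$" by "$\le$" in (1).

**Lemma 1.** *$\tilde F_r(m)$ is a convex function of $m^{-b}$.*

*Proof.* We omit the index $r$. Fix $\lambda\in(0,1)$ and consider the power mean

$$
\mathcal M(x,x')=\big(\lambda x^{-b}+(1-\lambda)(x')^{-b}\big)^{-1/b}.
$$

It is increasing and superadditive, and it lies between $\min\{x,x'\}$ and $\lambda x+(1-\lambda)x'$ (Hardy et al., 1952, Chapter II).

Let $t$ and $t'$ attain $\tilde F(m)$ and $\tilde F(m')$, and put $t''_i=\mathcal M(t_i,t'_i)$. The two bounds on $\mathcal M$ show that $t''$ satisfies (2). They also show that its inventory cost is at most the $\lambda$-weighted average of those of $t$ and $t'$. The same holds for its fuel cost, since $b_i/b\ge1$ gives

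$$
(t_i'')^{-b_i}=\big(\lambda t_i^{-b}+(1-\lambda)(t'_i)^{-b}\big)^{b_i/b}\le\lambda t_i^{-b_i}+(1-\lambda)(t'_i)^{-b_i}.
$$

Superadditivity and monotonicity give $\sum_it''_i+\hat t\le\mathcal M(m,m')$. Hence $\tilde F(\mathcal M(m,m'))\le\lambda\tilde F(m)+(1-\lambda)\tilde F(m')$, which is the claim. □

For an integer $m>m_r^{\min}$, define the saving from the $m$-th ship by

$$
\sigma_r(m)=\max\{F_r(m-1)-F_r(m),\,0\},
$$

with $\sigma_r(m)=0$ if $F_r(m)=+\infty$. Put $\zeta(m)=(m-1)^{-b}-m^{-b}$, which is positive and decreasing for $m\ge2$.

**Lemma 2.** *The ratio $\sigma_r(m)/\zeta(m)$ is nonincreasing in $m$. In particular,*

$$
\sigma_r(m')(m'-1)^{b+1}\le\sigma_r(m)\,m^{b+1}\qquad\text{for } m_r^{\min}<m<m'. \tag{3}
$$

*Proof.* Let $m<m'$. We may assume that $\sigma_r(m')>0$. By convexity, $F_r$ then decreases on its domain up to $m'-1$. Thus $\tilde F_r=F_r$ at $m-1$, $m$ and $m'-1$, while $\tilde F_r(m')\le F_r(m')$. Comparing chord slopes in Lemma 1 gives

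$$
\frac{\sigma_r(m')}{\zeta(m')}\le\frac{\tilde F_r(m'-1)-\tilde F_r(m')}{\zeta(m')}\le\frac{\tilde F_r(m-1)-\tilde F_r(m)}{\zeta(m)}=\frac{\sigma_r(m)}{\zeta(m)}.
$$

Inequality (3) follows from $\zeta(m)\ge bm^{-b-1}$ and $\zeta(m')\le b(m'-1)^{-b-1}$. □

For $M>M_{\min}$, the saving from the $M$-th ship in the whole fleet and its price are

$$
\Delta(M)=\Phi(M-1)-\Phi(M),\qquad P(M)=\Gamma(M)-\Gamma(M-1).
$$

Each $\sigma_r$ is nonincreasing, so $\Phi$ is described by the greedy rule: start at $(m_r^{\min})$ and repeatedly give a ship to a service with the largest next saving, stopping if that saving is zero. The successive savings are the values $\Delta(M)$, and they are nonincreasing.

**Lemma 3.** *Let $M_{\min}<A<B$ and $\Delta(B)>0$, and put $\rho=(\Delta(A)/\Delta(B))^{1/(b+1)}$. Then $B-n\le\rho\,(A-1+n)$.*

*Proof.* Let $m$ and $m'$ be the greedy allocations of $A-1$ and $B$ ships. We claim that $m'_r-1\le\rho(m_r+1)$ for every $r$. If $m'_r\le m_r+1$, this holds because $\rho\ge1$. Otherwise, $\sigma_r(m_r+1)\le\Delta(A)$ and $\sigma_r(m'_r)\ge\Delta(B)$, so it follows from (3). Summing over $r$ proves the lemma. □

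### 4.2. Confining the optimum to a short interval

Let the tariff have elasticity at most $e<b+1$, and suppose that $p>0$. Set

$$
\kappa=\frac e{b+1},\qquad W=\Big\lceil\frac{6n}{1-\kappa}\Big\rceil,\qquad \eta=\frac1{2(M_v+n)+1}.
$$

Call ship $M$ *worthwhile* if $\Delta(M)\ge(1-\eta)P(M)$, and *dispensable* if $\Delta(M)\le(1+\eta)P(M)$. The overlap allows for numerical error. Once the fleet is moderately large, a worthwhile ship cannot come long after a dispensable one.

**Lemma 4.** *If $M_{\min}+W<A<B\le M_v$, ship $A$ is dispensable and ship $B$ is worthwhile, then $B-A\le W$.*

*Proof.* Put $u=A-1$ and $y=(B-1)/u>1$. For $x\in[A-1,A]$, the elasticity bound gives $p(x)\le y^ep(x+B-A)$. Hence $P(A)\le y^eP(B)$. Since $(1+\eta)/(1-\eta)=1+1/(M_v+n)$, the number $\rho$ of Lemma 3 satisfies

$$
\rho\le\Big(1+\frac1{M_v+n}\Big)y^\kappa .
$$

Lemma 3 and the concavity of $y^\kappa$ now give

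$$
uy-n\le(u+2n)\,y^\kappa\le(u+2n)\big(1+\kappa(y-1)\big).
$$

Rearranging,

$$
(y-1)\big((1-\kappa)u-2\kappa n\big)\le3n .
$$

As $u\ge W$, the second factor is at least $(1-\kappa)u/2$. Therefore $B-A=u(y-1)\le6n/(1-\kappa)\le W$. □

### 4.3. Solving [P]

**Algorithm 1: Bi-section followed by a local scan**

**Step 0.** Replace $p$ by $p+p_0$, where $p_0=\epsilon/(4M_v)$. Set $LB\leftarrow\min\{M_{\min}+W,M_v\}$ and $UB\leftarrow M_v+1$.

**Step 1.** While $UB>LB+1$, let $M=\lfloor(LB+UB)/2\rfloor$ and use two calls to estimate $\Delta(M)-P(M)$ within $\eta p_0$. If the estimate is nonnegative, set $LB\leftarrow M$. Otherwise set $UB\leftarrow M$.

**Step 2.** Make a call with accuracy $\epsilon/4$ for each integer $M\in[M_{\min},M_v]$ such that $M\le M_{\min}+W$ or $|M-LB|\le W+1$. Evaluate the total cost of each solution within $\epsilon/4$, and return the one with the least estimate.

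**Theorem 1.** *If the tariff has elasticity at most $e<b+1$, Algorithm 1 finds an $\epsilon$-optimal solution with*

$$
O\Big(\log M_v+\frac{n(b+1)}{b+1-e}\Big)
$$

*calls. For fixed $b$ and $e$, it runs in polynomial time in either model.*

*Proof.* Step 0 preserves the elasticity bound, raises every cost by at most $\epsilon/4$, and ensures that $P(M)\ge p_0$. In Step 1, therefore, $LB$ moves only to worthwhile ships and $UB$ only to dispensable ships.

Let $M^*$ minimize $\Gamma+\Phi$ for the modified tariff. We show that Step 2 examines it. We may assume that $M^*>M_{\min}+W$. By optimality, ship $M^*$ is worthwhile, and ship $M^*+1$ is dispensable unless $M^*=M_v$.

- If $M^*>UB$, then $UB$ has moved, and Lemma 4 gives $M^*\le UB+W$.
- If $M^*+1<LB$, then $LB$ has moved, and Lemma 4 gives $LB\le M^*+1+W$.

As $UB=LB+1$, in all cases $|M^*-LB|\le W+1$.

The returned solution loses at most $\epsilon/4$ in Step 0, $\epsilon/4$ in the call and $\epsilon/2$ in the final comparison. Every accuracy requested has polynomially many bits. □

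**Theorem 2.** *If $n=1$ and the tariff has elasticity at most $b+1$, an $\epsilon$-optimal solution can be found with $O(1+\log M_v)$ calls, in polynomial time in either model.*

*Proof.* Assume that $M_v>M_{\min}$, as otherwise one call suffices. Here $\Delta=\sigma_1$, so $\Delta/\zeta$ is nonincreasing by Lemma 2. The ratio $P(M)/\zeta(M)$ is a weighted average of $x^{b+1}p(x)/b$ over $[M-1,M]$, so it is nondecreasing. Thus $(\Delta-P)/\zeta$ is nonincreasing.

Run Step 1 from $LB=M_{\min}$ and $UB=M_v+1$, with estimation error at most $\epsilon\zeta(M_v)/2$. At termination, $(\Delta-P)/\zeta\ge-\epsilon/2$ on $(M_{\min},LB]$ and $(\Delta-P)/\zeta\le\epsilon/2$ on $(LB,M_v]$. Since $\sum_{M\ge2}\zeta(M)=1$, the fleet size $LB$ minimizes $\Gamma+\Phi$ within $\epsilon/2$. A final call with accuracy $\epsilon/2$ gives the solution. □

**Remark 1.** The usual economies-of-scale tariff, proportional to $M^\beta$ with $0<\beta\le1$, has elasticity $1-\beta$. It is always covered by Theorem 1, and under the cubic law $W\le9n$.

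## 5. Hardness without Transit Time Limits

### 5.1. Conventions for the reductions

From now on, $b>1$ and $e\ge b+1$ are fixed rationals, every $b_{ri}=b$, every $h_{ri}=0$, and the tariff is a power tariff. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $b$ and $e$. The fuel price and the maximum speed are both $1$.

The *slack* of a leg of length $L$ is its sailing time minus $L$, so it is nonnegative. A leg has *weight* $g$ if its fuel coefficient is $g/b$. At slack $s$, such a leg costs $gf_L(s)$, where

$$
f_L(s)=\frac Lb\Big(1+\frac sL\Big)^{-b}=\frac Lb-s+\frac{(b+1)s^2}{2L}+O\Big(\frac{s^3}{L^2}\Big). \tag{4}
$$

Similarly, for $Y\ge0$,

$$
\Gamma(M_0+Y)=\Gamma(M_0)+c\Big(Y-\frac{eY^2}{2M_0}+O\Big(\frac{Y^3}{M_0^2}\Big)\Big). \tag{5}
$$

For brevity we allow services with one leg. Such a leg can be cut into two equal halves of the same weight without changing the optimal cost.

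The cost of a rational solution can be evaluated to any number of bits in polynomial time. To prove hardness, it therefore suffices to separate the optimal costs of yes-instances and no-instances by a gap of at least $2^{-\mathrm{poly}}$ around a value that can be evaluated in the same way.

### 5.2. Encoding a formula in rounding losses

For integers $q\ge1$ and $a$, put

$$
\psi_{q,a}(\tau)=\frac1q\operatorname{dist}\big(\tau,\ a+q/2+q\mathbb Z\big)^2 .
$$

This will be the loss that a service suffers because its number of ships must be an integer.

**Lemma 5.** *From a 3-CNF formula one can compute in polynomial time pairs $(q_r,a_r)$, $r=1,\dots,n$, a common multiple $\Pi$ of the $q_r$, and a rational $\Psi_0$ with the following properties. The number $\Lambda=\sum_r1/q_r$ is an integer. The function $\Psi=\sum_r\psi_{q_r,a_r}$ has minimum $\Psi_0$ if the formula is satisfiable, and minimum at least $\Psi_0+2$ otherwise.*

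*Proof.* Give the $i$-th variable the $i$-th prime $\pi_i$, and let $\Pi=2\prod_i\pi_i$. An integer $j$ represents the assignment in which variable $i$ is true exactly when $\pi_i$ divides $\lfloor j/2\rfloor$. By the Chinese remainder theorem, every assignment is represented.

For a clause $C$, let $V_C(j)$ be $1$ if this assignment violates $C$, and $0$ otherwise. It has period $q_C$, where $q_C$ is twice the product of the primes occurring in $C$. For $a=0,\dots,q_C-1$, take

$$
\mu_C(a)=2-\big(V_C(a+1)-2V_C(a)+V_C(a-1)\big)\in\{0,\dots,4\}
$$

copies of the pair $(q_C,a)$. Second differences sum to zero over a period, so $C$ contributes $2q_C$ pairs. Hence $n$ is polynomially bounded, and $\Lambda$ is twice the number of clauses.

Let $V=\sum_CV_C$, extended to the reals by linear interpolation. The function $\psi_{q,a}(\tau)-\tau^2/q$ is continuous and piecewise linear. Its slope jumps by $-2$ at each point of $a+q\mathbb Z$, and nowhere else. Thus $\Psi(\tau)-\Lambda\tau^2$ is piecewise linear with integer breakpoints, and its slope jumps at $j$ by

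$$
-2\sum_C\mu_C(j)=-2\Lambda+2\big(V(j+1)-2V(j)+V(j-1)\big).
$$

The same is true of $\Lambda\psi_{1,0}(\tau)+2V(\tau)-\Lambda\tau^2$. The difference of the two functions is affine and periodic, hence constant. So

$$
\Psi(\tau)=\Psi_0+\Lambda\operatorname{dist}\big(\tau,\tfrac12+\mathbb Z\big)^2+2V(\tau),
$$

where $\Psi_0$ is found by setting $\tau=0$.

If the formula is satisfiable, then $V(2j)=V(2j+1)=0$ for some $j$, and $\Psi(2j+\frac12)=\Psi_0$. Otherwise $V\ge1$ everywhere. □

### 5.3. The reduction

**Theorem 3.** *Fix rationals $b>1$ and $e\ge b+1$. Finding an $\epsilon$-optimal solution of [P] with a power tariff of elasticity $e$ is NP-hard. This holds without inventory costs or transit time limits, and with the same fuel law on every leg.*

*Proof.* Apply Lemma 5, and put $\varphi=(b+1)/e\le1$ and $B=n+3\Lambda\Pi$. Let $N$ be a large multiple of $\Lambda\Pi$. Choose $o_r\in(0,1]$ so that $o_r+a_r/q_r+1/2$ is an integer. Service $r$ has one leg of weight $1$, with

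$$
L_r=\frac{\varphi N}{\Lambda q_r},\qquad \hat t_r=\frac{(1-\varphi)N}{\Lambda q_r}+o_r .
$$

Set $c=1$, $M_0=\sum_r(L_r+\hat t_r)=N+\sum_ro_r$ and $M_v=N+B$.

The slack of service $r$ is $s_r=m_r-L_r-\hat t_r\ge0$. The number $m_r$ is an integer exactly when

$$
q_rs_r\in a_r+q_r/2+q_r\mathbb Z. \tag{6}
$$

The fleet size is $M_0+Y$, where $Y=\sum_rs_r$. The fleet bound allows every $Y\le3\Lambda\Pi$ and forces $Y\le B$.

Let $K_0=\Gamma(M_0)+\sum_rL_r/b$. When (4) and (5) are added, the linear terms cancel. Since $\Lambda q_r\le B$ and $M_0-N\le B$, the total cost is

$$
K_0+\frac{e\Lambda}{2N}\,S(s)+O\Big(\frac{B^5}{N^2}\Big),
$$

where

$$
S(s)=\sum_rq_rs_r^2-\frac{Y^2}{\Lambda}=\min_{\tau\in\mathbb R}\sum_r\frac{(q_rs_r-\tau)^2}{q_r}.
$$

By (6), $S(s)\ge\min\Psi$ for every feasible $s$.

Conversely, $\Psi$ has period $\Pi$, so it has a minimizer $\tau^*\in[\Pi,2\Pi]$. Take $q_rs_r$ to be a point of the progression (6) nearest to $\tau^*$. Then $0\le s_r\le3\Pi/q_r$, so $s$ is feasible, and $S(s)\le\Psi(\tau^*)$.

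The optimal cost is therefore

$$
K_0+\frac{e\Lambda}{2N}\Big(\min\Psi+O(B^5/N)\Big).
$$

An $N$ with polynomially many bits makes the error term smaller than $1/2$ in absolute value. Lemma 5 then provides the required gap. □

**Remark 2.** At $e=b+1$, the hardness comes entirely from integrality. In the variables $z_r=m_r^{-b}$, the tariff is a constant minus a positive multiple of the concave function $(\sum_rz_r^{-1/b})^{-b}$. By Lemma 1, the continuous relaxation is then equivalent to a convex program.

**Remark 3.** Suppose that $e<b+1$ is part of the input. Unless P = NP, the dependence on $1/(b+1-e)$ in Theorem 1 cannot be reduced to a polynomial in its logarithm. To see this, take the instance above with $e=b+1$. All feasible fleet sizes lie in $[M_0,2M_0]$, where lowering $e$ by $\delta\le1$ changes $p$ by at most $\delta$. Cost differences thus change by at most $\delta M_0$, and the gap survives for some $\delta>0$ with polynomially many bits.

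## 6. Hardness for One or Two Services

Transit time limits let us place a hard instance inside a single service. The fuel cost of that service must then be balanced against the tariff. At $e=b+1$, this balance will require a second service.

### 6.1. A block of transit time limits

Let $\omega_1,\dots,\omega_k>0$, put $R_j=\sum_{l>j}\omega_l$, and assume that $\omega_j\ge R_j$ for all $j$. A *block* consists of nonnegative variables arranged in the order

$$
x_1,\dots,x_k,\bar x_k,\dots,\bar x_1.
$$

Write $D_j=\sum_{l>j}(x_l+\bar x_l)$, and impose

$$
x_j+D_j\le R_{j-1}/2,\qquad D_j+\bar x_j\le R_{j-1}/2\qquad(j=1,\dots,k). \tag{7}
$$

Each constraint bounds a sum of consecutive variables. Define the linear functions

$$
D=D_0,\qquad E=\sum_{j=1}^kR_{j-1}(x_j+\bar x_j),
$$

and let $Z$ be the set of subset sums of $\omega$.

**Lemma 6.** *Every feasible block satisfies $D\le R_0$ and $E-D^2\ge\operatorname{dist}(D,Z)^2/k$. For each $z\in Z$, some feasible block has $D=z$ and $E=z^2$.*

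*Proof.* Adding the two constraints in (7) gives $D_{j-1}+D_j\le R_{j-1}$. In particular, $D\le R_0$. Since $D_k=0$, telescoping gives

$$
E-D^2=\sum_{j=1}^k(D_{j-1}-D_j)(R_{j-1}-D_{j-1}-D_j), \tag{8}
$$

and all factors are nonnegative. Let $\delta_j$ be the smaller factor of the $j$-th term.

Let $Z_j$ be the set of subset sums of $\omega_{j+1},\dots,\omega_k$. Then $Z_k=\{0\}$ and, by taking complements, $Z_{j-1}=Z_j\cup(R_{j-1}-Z_j)$. Hence

$$
\operatorname{dist}(D_{j-1},Z_{j-1})\le\operatorname{dist}(D_j,Z_j)+\delta_j.
$$

It follows that $\operatorname{dist}(D,Z)^2\le(\sum_j\delta_j)^2\le k\sum_j\delta_j^2\le k(E-D^2)$.

For the last claim, start from $D_0=z$. Given $D_{j-1}\in Z_{j-1}$, choose $D_j\in Z_j$ equal to $D_{j-1}$ or to $R_{j-1}-D_{j-1}$. One factor of the $j$-th term of (8) is then zero. The other is $R_{j-1}-2D_j\ge\omega_j-R_j\ge0$. Thus $x_j=\bar x_j=(D_{j-1}-D_j)/2$ defines a feasible block with $E=z^2$. □

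Now take an instance of SUBSET SUM, with positive integers $u_1,\dots,u_k$ and an integer target $1\le U\le\sum_ju_j$. Put

$$
K=1+\sum_ju_j,\qquad\omega_j=K2^{k-j},\qquad\omega'_j=\omega_j+u_j,\qquad R=\sum_j(\omega_j+\omega'_j).
$$

Both sequences meet the assumption above. Take one block for each, and mark the quantities of the second with primes. For real $y$, define

$$
\begin{aligned}
Q&=y^2-2y(D+D')+2E+2E'+2U(D-D')+U^2\\
&=(y-D-D')^2+2(E-D^2)+2\big(E'-(D')^2\big)+(D'-D-U)^2 .
\end{aligned}\tag{9}
$$

**Lemma 7.** *For a yes-instance, $Q=0$ for some feasible blocks with $y=D+D'$ an integer in $[0,R]$. For a no-instance, $Q\ge1/(9k)$ for all feasible blocks and all $y$.*

*Proof.* If $\sum_{j\in J}u_j=U$, apply Lemma 6 with $z=\sum_{j\in J}\omega_j$ and $z'=\sum_{j\in J}\omega'_j$.

For a no-instance, let $z\in Z$ and $z'\in Z'$ be nearest to $D$ and $D'$. The integer $z'-z-U$ is nonzero modulo $K$. So one of $|D-z|$, $|D'-z'|$ and $|D'-D-U|$ is at least $1/3$. The bound follows from Lemma 6 and (9). □

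### 6.2. A service containing the two blocks

The *encoding service* has an integer parameter $N$ and rational parameters $0<L<N$ and $\xi>0$. It has no port time. It consists of a long leg, of length $L$ and weight $1$, followed by $4k$ legs of length $(N-L)/(4k)$. At full speed it needs exactly $N$ ships.

The $4k$ legs correspond, in order, to the variables of the two blocks. The slack of each is $\xi L$ times its variable, and transit time limits enforce (7). The two legs with index $j$ have weight

$$
1-\frac{(b+1)(R_{j-1}+U)}L\ \text{ in the first block},\qquad 1-\frac{(b+1)(R'_{j-1}-U)}L\ \text{ in the second}.
$$

We will take $L$ large enough that all weights lie in $[1/2,2]$.

With $N+y$ ships, the blocks use slack $s=\xi L(D+D')$, and the long leg uses $y-s\ge0$. The *plain schedule* puts all the slack on the long leg. It is feasible for every $y\ge0$.

**Lemma 8.** *For $0\le y\le2R$, the cost of a feasible schedule minus that of the plain schedule is*

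$$
\frac{(b+1)\xi}2\Big[Q-y^2-U^2+O\Big(\xi LR^2+\frac{R^3}L+\frac{k\xi L^2R^2}{N-L}\Big)\Big].
$$

*Proof.* On the long leg, the difference is

$$
\int_{y-s}^y\Big(1+\frac xL\Big)^{-b-1}dx=s-(b+1)\xi y(D+D')+O\Big(\frac{s^2}L+\frac{sy^2}{L^2}\Big).
$$

On the other legs, a first-order expansion and the choice of weights give

$$
-s+(b+1)\xi\big(E+E'+U(D-D')\big)+O\Big(\frac{ks^2}{N-L}\Big).
$$

Add the two expressions, and use the first line of (9) and $s\le\xi LR$. □

### 6.3. The two reductions

It remains to make the total cost of the plain schedules supply the missing term $(b+1)\xi y^2/2$.

**Theorem 4.** *Fix rationals $b>1$ and $e\ge b+1$. Finding an $\epsilon$-optimal solution of the shipping line model with a power tariff of elasticity $e$ is NP-hard*

*(a) with one service, if $e>b+1$;*

*(b) with two services, if $e=b+1$.*

*Proof.* Let $N$ be the square of a sufficiently large constant integer multiple of $k^2R^3$. It has polynomially many bits, and all the data below are rational.

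*Construction for (a).* Use only the encoding service, with

$$
\xi=N^{-3/2},\qquad\frac1L=\frac e{(b+1)N}+\xi,\qquad c=1,\qquad M_0=N,\qquad M_v=N+R .
$$

Since $e>b+1$, both $L$ and $N-L$ are $\Theta(N)$. Let $H(y)$ be the total cost of the plain schedule with $N+y$ ships. Then

$$
H'(y)=(1+y/N)^{-e}-(1+y/L)^{-b-1},
$$

so, uniformly for $y\ge0$,

$$
H'(0)=0,\qquad H''(0)=(b+1)\xi,\qquad H'''(y)=O(\xi N^{-1/2}). \tag{10}
$$

*Construction for (b).* Put $\gamma=(b+3)/4$, so that $1<\gamma<(b+1)/2$. Service 1 has no port time and one leg, of length $N+1$ and weight $g=1+\gamma/N$. Service 2 is the encoding service, with

$$
\xi=N^{-7/2},\qquad\frac1L=\frac1N+\chi+\xi,\qquad\text{where }\ \chi=\frac{\gamma-1}{N(N+1)(2N+1)} .
$$

Thus $L=\Theta(N)$ and $N-L=NL(\chi+\xi)=\Theta(1/N)$. Set $c=(g+1)/2$, $M_0=2N+1$ and $M_v=M_0+2R$.

A feasible allocation has $m_1=N+1+y_1$ and $m_2=N+y_2$, with nonnegative integers satisfying $y_1+y_2\le2R$. We first show that $y_1=y_2$ at an optimum.

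By Lemma 8, departing from the plain schedule changes the cost by only $O(\xi R^2)$. Put $d=y_1-y_2$. By (4) and (5), the cost of any feasible solution minus that of the full-speed solution is

$$
\frac1N\Big(\frac{(b+1)d^2}4-\frac{\gamma d}2\Big)+O\Big(\frac{R^3}{N^2}\Big).
$$

For an integer $d\ne0$, the first term is at least $(b-1)/(8N)$, so the whole expression is positive. Hence every optimum has $y_1=y_2=y\le R$.

Let $H(y)$ be the total cost of this allocation with the plain schedule, and put $\bar L=N+\frac12$. Then

$$
H'(y)=(g+1)\Big(1+\frac y{\bar L}\Big)^{-b-1}-g\Big(1+\frac y{N+1}\Big)^{-b-1}-\Big(1+\frac yL\Big)^{-b-1}.
$$

We check that (10) holds again. Clearly $H'(0)=0$. The identity

$$
\frac g{N+1}+\frac1N-\frac{g+1}{\bar L}=-\chi
$$

gives $H''(0)=(b+1)\xi$.

For the third derivative, fix $y\ge0$ and let $G(\ell)=\ell^{b+1}(\ell+y)^{-b-3}$. Then

$$
H'''(y)=(b+1)(b+2)\big[(g+1)G(\bar L)-gG(N+1)-G(L)\big].
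$$

On $[L,N+1]$ we have $G'=O(N^{-3})$ and $G''=O(N^{-4})$, uniformly in $y$. Expanding around $\bar L$, the bracket equals

$$
-G'(\bar L)\Big(\frac\gamma{2N}-(N-L)\Big)+O(N^{-4})=O(N^{-4}).
$$

As $N^{-4}=\xi N^{-1/2}$, this proves (10).

*Conclusion in both cases.* Each of $\xi L$, $1/L$ and $\xi L^2/(N-L)$ is $O(N^{-1/2})$. By Lemma 8 and (10), a feasible solution with integer $y\in[0,R]$, and with $y_1=y_2=y$ in case (b), costs

$$
H(0)+\frac{(b+1)\xi}2\Big[Q-U^2+O\big(kR^3N^{-1/2}\big)\Big].
$$

Our choice of $N$ makes the error term at most $1/(36k)$ in absolute value.

For a yes-instance, the point of Lemma 7 is feasible, because $s=\xi Ly\le y$. There the bracket is at most $-U^2+1/(36k)$. For a no-instance, the bracket is always at least $-U^2+3/(36k)$. This is the required gap. □

## 7. Concluding comments

Unless P = NP, the polynomial-time result of Wang and Wang (2016) extends to power tariffs exactly when their elasticity is below the exponent of daily fuel consumption. Below that threshold, the saving from an extra ship decays faster than its price, and bi-section with a short scan finds an $\epsilon$-optimal fleet size. At the threshold the two can decay at the same rate, and the integrality of the ship numbers makes the problem hard.

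The hard instances use exponentially large fleets, as the pseudo-polynomial algorithm shows they must, and exponentially small $\epsilon$. They limit worst-case guarantees and do not suggest that fleets of realistic size are difficult. We leave open the complexity of the supply chain model with a fixed number of services and $e\ge b+1$, apart from the case covered by Theorem 2.
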